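# On randomized projection in mirror descent for nonlinear convex functions

Claude

*Autonomous unpublished manuscript*

Gasnikov, Nesterov and Spokoiny studied a version of mirror descent on the simplex in $\mathbb R^n$ that replaces the projection by a random vertex, so that a step changes only $O(1)$ coordinates. Their bound $O(M\sqrt{\ln n/N})$ after $N$ steps requires linear functions. We remove this requirement for stochastic convex minimization with stochastic subgradients bounded by $M$ in the $\ell_\infty$-norm. Our method changes one coordinate per step, up to normalization. Its expected error and average regret are $O\big(M\sqrt{\ln n/N}+Md\ln(nN)/N\big)$, where $d\le n$ is the rank of the nonlinear part of the problem. The dimension thus enters additively, whereas the usual coordinate subgradient bound is of order $\sqrt{n/N}$. As a regret bound, ours is optimal for methods that change $O(1)$ coordinates per step, up to the logarithm in the second term. For a sequence of different functions fixed in advance, the answer depends on smoothness. Smooth functions admit the rate $\sqrt{\ln n/N}$ with $O(1)$ expected changes per step. Nonsmooth functions force a rate of at least $\sqrt{n/(sN)}$ when each step changes at most $s\le n/4$ coordinates and $N\ge n/s$.

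**Keywords:** mirror descent, dual averaging, randomized projection, coordinate methods, nonsmooth stochastic optimization, online optimization, lower bounds.

## 1. Introduction

Mirror descent [2] and its dual averaging form [3] minimize a convex function on the simplex
$$S=\Big\{x\in\mathbb R^n:\ x\ge0,\ \sum_i x_i=1\Big\}$$
with error $O(M\sqrt{\ln n/N})$ after $N$ steps. Here $M$ bounds the $\ell_\infty$-norm of the stochastic subgradients. The number of steps hardly depends on $n$, but every step changes all coordinates. This can be the main expense. If the function depends on $x$ through $Ax$, a change of one coordinate costs one column of $A$, while a general step costs the whole matrix.

Gasnikov, Nesterov and Spokoiny [1], building on the method of Grigoriadis and Khachiyan [4] for matrix games, replaced the mirror descent iterate by a random vertex with the same mean. They showed that this loses nothing for linear functions [1, Theorem 2], and noted that their argument does not allow linearity to be weakened. We study what is possible without it.

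Call a method an ***$s$-coordinate method*** if each query point coincides, outside at most $s$ coordinates, with a positive multiple of the previous one. Equivalently, $x^k=X^k/\|X^k\|_1$ and a step changes at most $s$ entries of $X^k$. The method sees the whole stochastic subgradient at each query point. The method of [1] is a 2-coordinate method.

The standard way to obtain such a method for a nonsmooth function is to keep one random component of the subgradient [5], [6]. This multiplies the number of steps by $n$. Conditional gradient methods also move towards one vertex at a time. The online method of [7] has the rate $N^{-1/4}$. The methods of [8]–[10] reach the rate $N^{-1/2}$, but they query subgradients at auxiliary dense points, and their Euclidean Lipschitz constant can be $M\sqrt n$ in our setting. For smooth functions, averages of many freshly sampled vertices are used in [11], [12]. With one vertex per step, the online rate in [11] is $N^{-1/3}$.

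In Section 2 we show that the factor $n$ can be avoided in stochastic optimization. A 1-coordinate method reaches expected accuracy $\varepsilon\le M$ on any convex problem in
$$O\left(\frac{M^2\ln n}{\varepsilon^2}+\frac{nM}{\varepsilon}\ln\frac{nM}{\varepsilon}\right)$$
steps, compared with $O(nM^2\ln n/\varepsilon^2)$ for the standard approach. The method draws two vertices instead of one, lets the latest subgradient choose between them, and takes a step of random length. Section 3 treats smooth functions that change with time. Section 4 gives lower bounds, and Section 5 gives applications.

Several ingredients come from earlier work. Querying the subgradient at a running average is due to Nesterov and Shikhman [13] and Cutkosky [14]. Exponentially distributed steps, which turn an integral along a step into a value at its end, are used by Zhang and Cutkosky [15]. The proof of Lemma 1 was suggested by the invariance calculation for the zig-zag sampler [16] and by time-reversal identities in statistical physics [17]. Section 3 uses the lazy resampling of Geulen, Vöcking and Winkler [18]; see also [19].

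## 2. Stochastic projection for nonsmooth functions

Let $n\ge2$ and consider the problem $f(x)\to\min_{x\in S}$, with a solution $x^*$. At a point $x$ the oracle returns $g(x;\xi)\in\mathbb R^n$, where $\xi$ is a fresh independent sample. All maps are assumed to be Borel measurable. We impose the following **conditions**.

1. The mean $g(x)=E_\xi\, g(x;\xi)$ is a subgradient: $f(y)\ge f(x)+\langle g(x),y-x\rangle$ for all $x,y\in S$.
2. $\|g(x;\xi)\|_\infty\le M$.
3. $g(x;\xi)=l(\xi)+A^Tw(Ax;\xi)$ for some maps $l,w$ and some matrix $A$ of rank at most $d$.

Condition 3 always holds with $d=n$ and $A=I$. Linear functions have $d=0$. The method does not need to know $A$ or $d$.

Fix $\theta\in(0,1]$, for example $\theta=1/2$. Choose $x^1$ uniformly in $S$ and, independently, $G^0$ uniformly in the cube $U=[-M,M]^n$. Put
$$p_i^{k}=\frac{\exp(-G_i^{k-1}/\beta_k)}{\sum_{j}\exp(-G_j^{k-1}/\beta_k)},\qquad \beta_k=M\sqrt{\frac{k}{\ln n}} .$$

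### Algorithm 1 (two vertices)

*For $k=1,2,\dots$:*

1. *Obtain $g^k=g(x^k;\xi^k)$ and $\tilde g^k=g(x^k;\tilde\xi^k)$. Put $G^k=G^{k-1}+g^k$.*
2. *Draw $i,j$ independently from $p^{k+1}$. Put $i_k=i$ with probability $\frac12+\frac{\tilde g^k_j-\tilde g^k_i}{4M}$, and $i_k=j$ otherwise.*
3. *Draw $\tau_k$ from the exponential distribution with rate $R_k=\theta k$, and put*
$$x^{k+1}=e^{-\tau_k}x^k+(1-e^{-\tau_k})\,e_{i_k}.$$

Here $e_1,\dots,e_n$ are the vertices of $S$. Given $\tilde g^k$ and $p=p^{k+1}$, step 2 produces
$$P(i_k=i)=p_i\left(1-\frac{\langle \tilde g^k,e_i-p\rangle}{2M}\right).\tag{1}$$

**Motivation.** The average of $N$ independent vertices can lie at $\ell_1$-distance of order $\sqrt{n/N}$ from its mean, and a nonsmooth function can feel all of this error. The correction in (1) adds a restoring force against the sampling noise. With exponential step lengths, the combined effect of the force and the noise can be bounded by a change of volume. The logarithm of that change is proportional to the dimension and grows only logarithmically with $N$.

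Write $\delta_k=f(x^k)-f(x^*)$ for the error and $\bar\delta_N=\frac1N\sum_{k=1}^N\delta_k$ for the average regret. The expectation of the latter is the pseudo-regret of [1].

**Theorem 1.** *Under conditions 1–3, for every $N\ge2$,*
$$E\big[(1-\theta)\bar\delta_N+\theta\delta_N\big]\le 2M\sqrt{\frac{\ln n}{N}}+\frac{4M}{N}+\frac{6Md\ln(nN)}{\theta N}.$$
*There is an absolute constant $C$ such that, for every $\Omega>0$, with probability at least $1-3e^{-\Omega}$,*
$$(1-\theta)\bar\delta_N+\theta\delta_N\le CM\left(\sqrt{\frac{\ln n+\Omega}{N}}+\frac{(d+1)(\ln(nN)+\Omega)}{\theta N}\right).$$
*Both bounds hold with $d=n$ if only one oracle call is made per step, that is, if $\tilde\xi^k=\xi^k$.*

**Remark 1.** The term $2M\sqrt{\ln n/N}$ is the bound of [1] for linear functions, and also their bound for ordinary mirror descent. For fixed $\theta$, it dominates as soon as $N$ exceeds $d^2$ times a logarithmic factor.

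The difficulty in the proof is that the subgradient at $x^{k+1}$ is correlated with the vertex just drawn. To measure this correlation, join $x^k$ to $x^{k+1}$ by the path
$$x^k(t)=e_{i_k}+e^{-t}(x^k-e_{i_k}),\qquad 0\le t\le\tau_k,$$
and put
$$B_k=R_k\int_0^{\tau_k}\big\langle g(x^k(t)),\,e_{i_k}-p^{k+1}\big\rangle\,dt .$$

**Lemma 1.** *Under conditions 2 and 3, for $N\ge2$,*
$$E\exp\sum_{k=1}^{N-1}\left(\frac{B_k}{2M}-d\,\tau_k\right)\le (nN)^{2d}.$$
*The same holds with $d=n$ when $\tilde\xi^k=\xi^k$.*

We use the Rogers–Shephard inequality [20]. If $\mathcal K\subset\mathbb R^m$ is a convex body, $H$ is a subspace of dimension $r$, and $\Pi$ is the orthogonal projection onto $H^\perp$, then
$$\operatorname{vol}_{m-r}(\Pi\mathcal K)\cdot\max_u\operatorname{vol}_r\big(\mathcal K\cap(u+H)\big)\le\binom mr\operatorname{vol}_m(\mathcal K).\tag{2}$$
The zero-dimensional volume of a point is taken to be 1.

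**Proof of Lemma 1.** *Step 1: the reduced state.* Let $Q=AS$ and let $H$ be the range of $A^T$. Their dimensions $d_1$ and $d_2$ are at most $d$. We use Lebesgue measure on $H$ and on the affine hull of $Q$. Put $y^k=Ax^k$ and $a_i=Ae_i$. By condition 3, $g(x)=\gamma(Ax)$ for some map $\gamma$.

Decompose $G^0=u+z^0$ with $u\in H^\perp$ and $z^0\in H$. Condition on $u$ and on $\xi^1,\dots,\xi^N$, but not on the samples $\tilde\xi^k$. Fix $\bar x\in S$ and write
$$G^k=u+\sum_{r\le k}g(\bar x;\xi^r)+z^k .$$
Then $z^k=z^{k-1}+\phi_k(y^k)$, where
$$\phi_k(y)=A^T\big(w(y;\xi^k)-w(A\bar x;\xi^k)\big)\in H,\qquad\|\phi_k(y)\|_\infty\le2M .$$
Under this conditioning, $p^{k+1}$ is a function of $z^k$, and $(y^k,z^{k-1})$ is a Markov chain on $Q\times H$. The quantity $B_k$ is a function of $(y^k,z^k,i_k,\tau_k)$.

Let $\mu_k$ be the law of $(y^k,z^{k-1})$ weighted by
$$\exp\sum_{r<k}\left(\frac{B_r}{2M}-d_1\tau_r\right).$$
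Since $d_1\le d$, it is enough to bound the total mass of $\mu_N$.

*Step 2: if $\mu_k$ has density at most $\rho$, so does $\mu_{k+1}$.* The shear $(y,z)\mapsto(y,z+\phi_k(y))$ preserves Lebesgue measure by Fubini's theorem. It remains to treat the move of $y$ with $z=z^k$ fixed.

Write $p=p^{k+1}$ and $R=R_k$. For a given index $i$, put
$$h(y)=1-\frac{\langle\gamma(y),e_i-p\rangle}{2M}\ge0,\qquad \Phi_t(y)=a_i+e^{-t}(y-a_i).$$
Averaging (1) over $\tilde\xi^k$ shows that $i$ is chosen with probability $p_ih(y)$. The density $Re^{-R\tau}$ of the step length, multiplied by the new weight, equals
$$R\exp\left(-R\int_0^\tau h(\Phi_t y)\,dt\right)e^{-d_1\tau}.$$
Since $\sum_i p_i=1$, it suffices to prove the following for each $i$ and each measurable $\psi\ge0$:
$$\int_0^\infty\!\!\int_Q\psi(\Phi_\tau y)\,Rh(y)\exp\left(-R\int_0^\tau h(\Phi_ty)\,dt\right)e^{-d_1\tau}\,dy\,d\tau\le\int_Q\psi(v)\,dv.\tag{3}$$

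Substitute $v=\Phi_\tau y$, so that $dv=e^{-d_1\tau}dy$. By convexity of $Q$, the values $\tau\ge0$ with $\Phi_{-\tau}v\in Q$ form an interval from $0$ to some $t^*(v)\le\infty$. The left side of (3) becomes
$$\int_Q\psi(v)\int_0^{t^*(v)}Rh(\Phi_{-\tau}v)\exp\left(-R\int_0^\tau h(\Phi_{-t}v)\,dt\right)d\tau\,dv .$$
The inner integrand is an exact derivative in $\tau$. The inner integral therefore equals
$$1-\exp\left(-R\int_0^{t^*(v)}h(\Phi_{-t}v)\,dt\right)\le1,$$
which proves (3).

*Step 3: volumes.* By (2) applied to $S$, the density of $y^1$ is at most $\binom{n-1}{d_1}/\operatorname{vol}Q$. Let $F(u)=\operatorname{vol}_{d_2}(U\cap(u+H))$ and $F_{\max}=\max_uF(u)$. Given $u$, the vector $z^0$ is independent of $y^1$ and uniform on a set of volume $F(u)$. By Step 2, every $\mu_k$ has density at most
$$\frac{n^{d}}{F(u)\operatorname{vol}Q}.$$

We have $u+z^{N-1}\in2N\,U$, so $z^{N-1}$ lies in a set of volume at most $(2N)^dF_{\max}$. The mass of $\mu_N$ is therefore at most $(2nN)^dF_{\max}/F(u)$. The density of $u$ is $F(u)/\operatorname{vol}U$, so (2) gives
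$$E\,\frac{F_{\max}}{F(u)}\le\binom n{d_2}\le n^d .$$
Removing the conditioning, we obtain the bound $(2n^2N)^d\le(nN)^{2d}$.

*Step 4: one oracle call.* If $\tilde\xi^k=\xi^k$, use the state $(x^k,G^{k-1})\in S\times\mathbb R^n$ and do not condition on anything. For each value of $\xi$, the shear $(x,G)\mapsto(x,G+g(x;\xi))$ preserves Lebesgue measure. Hence, if $\mu_k$ has density at most $\rho$, the weighted law of $(x^k,G^k,\xi^k)$ is at most $\rho$ times the product of Lebesgue measure and the law of $\xi$.

Integrating the nonnegative expression (1) over $\xi$, with $(x^k,G^k)$ fixed, again gives $p_ih(x^k)$. So (3) applies with $A=I$. Since $G^{N-1}\in N\,U$, the mass of $\mu_N$ is at most $N^n$. ∎

**Proof of Theorem 1.** We first record the usual dual averaging estimate [3], allowing for the offset $G^0$. The function
$$W_\beta(v)=\beta\ln\Big(\frac1n\sum_ie^{v_i/\beta}\Big)$$
is nonincreasing in $\beta$. Hoeffding's lemma gives
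$$W_{\beta_k}(-G^k)\le W_{\beta_k}(-G^{k-1})-\langle g^k,p^k\rangle+\frac{M^2}{2\beta_k}.$$
Also $W_{\beta_1}(-G^0)\le M$ and $W_{\beta_N}(-G^N)\ge-\langle G^N,x^*\rangle-\beta_N\ln n$. Summing, we get on every trajectory
$$\sum_{k=1}^N\langle g^k,p^k-x^*\rangle\le2M\sqrt{N\ln n}+2M.\tag{4}$$

Next put
$$D_k=R_k\int_0^{\tau_k}\big\langle g(x^k(t)),\,x^k(t)-p^{k+1}\big\rangle\,dt .$$
Since $P(\tau_k>t)=e^{-R_kt}$, the quantities $D_k$ and $\langle g(x^{k+1}),x^{k+1}-p^{k+1}\rangle$ have the same conditional expectation given everything drawn before $\tau_k$. Therefore
$$Z=\sum_{k=1}^{N-1}\Big(\langle g(x^{k+1}),x^{k+1}-p^{k+1}\rangle-D_k\Big)+\sum_{k=1}^N\langle g(x^k)-g^k,p^k-x^*\rangle$$
is a sum of martingale differences, once its terms are put in chronological order. Condition 1, estimate (4) and the bound $\langle g(x^1),x^1-p^1\rangle\le2M$ give
$$\sum_{k=1}^N\delta_k\le\sum_{k=1}^N\langle g(x^k),x^k-x^*\rangle\le2M\sqrt{N\ln n}+4M+\sum_{k=1}^{N-1}D_k+Z.\tag{5}$$

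The function $f$ is convex and Lipschitz. So for almost every $t$, the derivative of $f(x^k(t))$ is $\langle g(x^k(t)),e_{i_k}-x^k(t)\rangle$. It follows that $B_k-D_k=\theta k(\delta_{k+1}-\delta_k)$. Summation by parts gives
$$\sum_{k=1}^{N-1}D_k=\sum_{k=1}^{N-1}B_k-\theta N(\delta_N-\bar\delta_N).$$
Substituting this into (5),
$$N\big[(1-\theta)\bar\delta_N+\theta\delta_N\big]\le2M\sqrt{N\ln n}+4M+\sum_{k=1}^{N-1}B_k+Z.\tag{6}$$

We have $E\sum_{k<N}\tau_k\le\theta^{-1}\ln(2N)$. By Lemma 1 and Jensen's inequality,
$$E\sum_{k<N}B_k\le2Md\big(2\ln(nN)+\theta^{-1}\ln(2N)\big)\le\frac{6Md\ln(nN)}{\theta}.$$
Taking expectations in (6) proves the first bound.

For the second bound we use three inequalities, each of which fails with probability at most $e^{-\Omega}$.

- By Lemma 1 and Markov's inequality, $\sum B_k\le2M\big(2d\ln(nN)+d\sum\tau_k+\Omega\big)$.
- The variable $\theta\sum_{k<N}\tau_k$ is distributed as the maximum of $N-1$ independent standard exponential variables. Hence $\theta\sum\tau_k\le\ln N+\Omega$.
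- The terms of $Z$ are bounded in absolute value by $2M(1+R_k\tau_k)$ and by $4M$, respectively, and $R_k\tau_k$ is standard exponential given the past. Bernstein's inequality for martingales gives $Z\le C'M(\sqrt{N\Omega}+\Omega)$ with an absolute constant $C'$.

Substituting these into (6) completes the proof. ∎

## 3. Online stochastic projection for smooth functions

Now the function changes from step to step. At step $k$ we choose $x^k$, pay $f_k(x^k)$ and observe only $g^k=\nabla f_k(x^k)$. We replace conditions 1–3 by the following **condition**.

4. The convex differentiable functions $f_1,\dots,f_N$ are fixed in advance, and for all $x,y\in S$,
$$\|\nabla f_k(x)\|_\infty\le M,\qquad\|\nabla f_k(x)-\nabla f_k(y)\|_\infty\le L\|x-y\|_1 .$$

Random functions that are independent of the method's own randomization are covered by conditioning on them. Let $N\ge\ln n$ be known, and put
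$$\lambda=\sqrt{\frac{\ln n}{N}},\qquad\eta=\frac{\lambda}{2(M+16L)},\qquad K=\lceil1/\lambda\rceil .$$

### Algorithm 2 (a pool of vertices)

*Let $p^1$ be uniform, and draw $i^1_1,\dots,i^1_K$ independently from $p^1$. For $k=1,\dots,N$:*

1. *Play $x^k=\frac1K\sum_je_{i^k_j}$, and put $p_i^{k+1}\propto p_i^k\exp(-\eta g_i^k)$.*
2. *Treat each $j$ independently. With probability $\lambda$, discard the index $i=i_j^k$ (a forced renewal). Otherwise keep it with probability $\exp(-\eta(g_i^k+M))$, and discard it with the remaining probability.*
3. *Replace each discarded index by an independent draw from $p^{k+1}$.*

**Theorem 2.** *Under condition 4, with $N\ge\ln n$, Algorithm 2 changes at most 8 coordinates per step in expectation, and*
$$E\,\frac1N\sum_{k=1}^Nf_k(x^k)-\min_{x\in S}\frac1N\sum_{k=1}^Nf_k(x)\le(3M+120L)\sqrt{\frac{\ln n}{N}} .$$

**Remark 2.** The probability of $r$ or more replacements in a step is at most $4^r/r!$. A strict limit of $O(\ln(N+1))$ changed coordinates per step can therefore be enforced by freezing the method at the first violation. This adds $O(M/N)$ to the bound.

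**Proof of Theorem 2.** An index is replaced with probability at most $\lambda+2\eta M\le2\lambda$, and $2\lambda K\le4$. Each replacement changes at most two coordinates. This proves the first claim.

The standard bound for exponential weights gives, for every $x\in S$,
$$\frac1N\sum_{k}\langle g^k,p^k-x\rangle\le\frac{\ln n}{\eta N}+\frac{\eta M^2}{2}\le(3M+32L)\lambda .$$
By convexity and the symmetry of the $K$ indices, it remains to prove that for each $t$,
$$E\langle g^t,e_{i_1^t}-p^t\rangle\le88L/K.\tag{7}$$
The left side need not vanish, because an index influences the gradients and, through them, the weights and the other indices. We bound this influence over the lifetime of the index.

Let $t-m$ be the last time, up to $t$, at which the first index was produced by a forced renewal or by the initial draw. Then $P(m\ge r)\le(1-\lambda)^r$. Condition on $m$. At time $t-m$, the first index has law $p^{t-m}$ given the rest of the state, and it has no further forced renewals up to time $t$.

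From the state at time $t-m$, start a second copy of the process, marked by tildes. It follows the same rules, except that its query point uses the fixed vertex $e_1$ in place of $e_{\tilde i_1}$. Thus $\tilde i_1$ has no effect on $\tilde g$ and $\tilde p$.

Since $\tilde p^k_i\exp(-\eta(\tilde g_i^k+M))$ is proportional to $\tilde p_i^{k+1}$, the update takes the law $\tilde p^k$ to the law $\tilde p^{k+1}$. So, given the whole trajectory of $(\tilde g,\tilde p)$, the index $\tilde i^t_1$ has law $\tilde p^t$. Hence
$$E\langle\tilde g^t,e_{\tilde i_1^t}-\tilde p^t\rangle=0.\tag{8}$$

Couple the two copies as follows. Use the same forced renewals, and the same uniform variables for the decisions to keep an index. When both copies redraw an index, use a maximal coupling. If the two copies of an index agree at time $k$, they differ at time $k+1$ with conditional probability at most
$$\eta\|g^k-\tilde g^k\|_\infty+\lambda\|p^{k+1}-\tilde p^{k+1}\|_1 .$$

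At time $t-m+r$, let $u_r=E\|x-\tilde x\|_1$, and let $\epsilon_r$ be the largest probability that the two copies of an index differ. Put $\Delta_r=\eta L\sum_{l<r}u_l$. The map from log-weights to probabilities is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so $E\|p-\tilde p\|_1\le\Delta_r$ at this time. Therefore
$$\epsilon_r\le\Delta_r+\lambda\sum_{l\le r}\Delta_l,\qquad u_r\le\frac2K+2\epsilon_r .$$

Put $q=1+\lambda/2$ and $\kappa=\eta L/\lambda\le1/32$. We claim that
$$\Delta_r\le\frac{8\kappa q^r}{K},\qquad\epsilon_r\le\frac{32\kappa q^r}{K},\qquad u_r\le\frac{4q^r}{K}.$$
This follows by induction on $r$. The bounds on $u_l$ for $l<r$ give the first inequality. The estimate $\lambda\sum_{l\le r}q^l\le3q^r$ then gives the second, and the second gives the third.

By (8) and $M\kappa\le L/2$, the left side of (7), conditioned on $m$, is at most
$$2Lu_m+M(2\epsilon_m+\Delta_m)\le(8L+72M\kappa)\frac{q^m}K\le\frac{44Lq^m}{K}.$$
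Finally, $Eq^m\le\sum_{r\ge0}\lambda(1-\lambda)^rq^r\le2$. This proves (7). ∎

## 4. Lower bounds

In this section a step consists of one oracle call, and methods may be randomized. The two-call version of Algorithm 1 fits this model by playing each point twice.

**Theorem 3.** *Fix an $s$-coordinate method.*

*(a) Let $n\ge4$, $N\ge\ln n$ and $2\le d\le n$. There is a problem satisfying conditions 1–3 on which*
$$E\,\bar\delta_N\ge\frac M8\max\left\{\sqrt{\frac{\ln n}{N}},\ \min\Big(1,\frac{d}{12sN}\Big)\right\}.$$

*(b) Let $n\ge4s$ and $N\ge n/s$. There is a sequence of convex functions, fixed in advance and with subgradients bounded by $M$ in the $\ell_\infty$-norm, on which*
$$E\,\frac1N\sum_{k=1}^Nf_k(x^k)-\min_{x\in S}\frac1N\sum_{k=1}^Nf_k(x)\ge cM\sqrt{\frac{n}{sN}} .$$
*Here $c>0$ is an absolute constant.*

**Remark 3.** By (a), the regret bound of Theorem 1 is optimal for $s=O(1)$, up to the logarithm in its last term. For $s=O(1)$, bound (b) is tight up to $\sqrt{\ln n}$. Indeed, exponential weights applied to the estimate $ng_je_j$, with $j$ uniform, is a 1-coordinate method. Its average regret is at most $2M\sqrt{n\ln n/N}$ for $N\ge n\ln n$. So Theorem 1 does not extend to arbitrary sequences of functions, and Theorem 2 does not extend to nonsmooth ones.

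**Proof of Theorem 3.** (a) The first bound is classical and holds for all methods. Let $g(x;\xi)$ have independent coordinates $\pm M$. All have mean zero, except for a uniformly chosen coordinate $i^*$ with mean $-\alpha M$, where $\alpha=\frac12\sqrt{\ln n/N}$.

The mutual information between $i^*$ and $N$ answers is at most $N\alpha^2=\frac14\ln n$. Fano's inequality, applied to an index drawn from $x^k$, gives $Ex^k_{i^*}\le3/4$. Hence $E\delta_k\ge\alpha M/4$.

For the second bound, form $m=\lfloor d/2\rfloor$ disjoint pairs from the first $2m$ coordinates. Let $x^*$ put mass $1/m$ on a uniformly chosen member of each pair, and put
$$f(x)=M\sum_{i\le2m}(x_i^*-x_i)_+=\frac M2\|x-x^*\|_1 .$$
The natural exact subgradient satisfies conditions 1–3.

Call a pair bad if $x^1$ gives the chosen member no more mass than the other member. At least $m/2$ pairs are bad in expectation. Rescaling preserves this inequality. So a bad pair contributes at least $1/m$ to $\|x^k-x^*\|_1$ until one of its coordinates is changed. Thus
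$$E\delta_k\ge\frac{M}{2m}\Big(\frac m2-s(k-1)\Big)\ge\frac M8\qquad\text{for }k\le1+\frac m{4s}.$$
Since $m\ge d/3$, the second bound follows. In each construction, some fixed instance is at least as hard as the average.

(b) Let $m=\lfloor n/2\rfloor$, and take disjoint sets $I_+,I_-$ of $m$ coordinates each. Let $v_+,v_-$ be the uniform distributions on them. Put
$$\ell(x)=\sum_{i\in I_+}x_i-\sum_{i\in I_-}x_i,\qquad\omega(x)=\min_{z\in[v_+,v_-]}\|x-z\|_1 .$$
We claim that if $x,x'\in S$ and $x=\alpha x'$ outside at most $m/2$ coordinates, with $\alpha>0$, then
$$|\ell(x)-\ell(x')|\le5\big(\omega(x)+\omega(x')\big).\tag{9}$$

By symmetry, assume $\alpha\le1$. Let $av_++bv_-$ and $a'v_++b'v_-$ be the points of the segment nearest to $x$ and $x'$. At least half of each set $I_\pm$ is unchanged, and summing over those coordinates gives
$$|a-\alpha a'|+|b-\alpha b'|\le2\big(\omega(x)+\omega(x')\big).$$
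Since $a-a'=(a-\alpha a')b'-(b-\alpha b')a'$, the same bound holds for $|a-a'|$. Finally,
$$|\ell(x)-\ell(x')|\le\omega(x)+\omega(x')+2|a-a'|,$$
which proves (9).

Divide time into blocks of length $T=\lfloor m/(2s)\rfloor\ge1$. There are $r=\lfloor N/T\rfloor\ge2$ complete blocks. Put $\sigma_k=0$ in the first block and in the incomplete last block. On each other block, let $\sigma_k$ be one independent uniform sign. Define
$$f_k(x)=\frac M{11}\big(10\,\omega(x)+\sigma_k\ell(x)\big).$$
Inequality (9) applies to $x^k$ and $x^{k-T}$. Therefore
$$\sum_kf_k(x^k)\ge\frac M{11}\sum_{k>T}\sigma_k\,\ell(x^{k-T}).$$
The right side has mean zero, because $\sigma_k$ is independent of $x^{k-T}$.

The better of the points $v_\pm$ has total loss $-\frac M{11}|\sum_k\sigma_k|$. By Khintchine's inequality,
$$E\Big|\sum_k\sigma_k\Big|\ge T\sqrt{(r-1)/2}\ge\sqrt{NT/6}.$$
Since $T$ is of order $n/s$, some fixed sequence of signs gives the claim. ∎

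**Remark 4.** The optimality in part (a) concerns regret, which charges every query point. If only the final point is charged, we do not prove that the term $d/N$ is necessary for $N\gg d$. We also do not know whether $s$ changes per step reduce this term to $d/(sN)$ when $s$ is large.

## 5. Applications

**Example 1 (matrix problems with a nonlinear payoff).** Let $f(x)=\varphi(Ax)$, where $A$ is an $m\times n$ matrix with $|A_{ij}|\le M$. Let $\varphi$ be convex and 1-Lipschitz in the $\ell_\infty$-norm, and suppose it is available only through its subgradients. The matrix games of [1], [4] correspond to $\varphi(y)=\max_iy_i$.

A subgradient $w$ of $\varphi$ at $Ax$ satisfies $\|w\|_1\le1$. Return the $r$-th row of $A$, multiplied by $\operatorname{sign}w_r$, with probability $|w_r|$. Return zero with the remaining probability. Conditions 1–3 then hold with $d=\operatorname{rank}A$.

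Once $Ax^1$ has been computed, a step of Algorithm 1 reads one column and at most two rows. It takes $O(m+n)$ operations and one subgradient of $\varphi$. Apart from these subgradient calls, expected accuracy $\varepsilon\le M$ costs
$$O\left(mn+(m+n)\left(\frac{M^2\ln n}{\varepsilon^2}+\frac{dM}{\varepsilon}\ln\frac{nM}{\varepsilon}\right)\right)$$
operations. Since $(m+n)d\le2mn$, the size of the matrix is multiplied only by $M/\varepsilon$, up to a logarithm. Mirror descent costs $O(mnM^2\ln n/\varepsilon^2)$. Our method uses no smoothing, proximal map or conjugate of $\varphi$.

**Example 2 (coordinate subgradient descent without constraints).** Let $F$ be convex on $\mathbb R^m$, and let the $i$-th component of its stochastic subgradient be bounded in absolute value by $M_i>0$. Suppose we know a number $R$ such that some minimizer $u^*$ satisfies $\sum_iM_i|u_i^*|\le R$.

The substitution $u_i=R(x_i-x_{m+i})/M_i$ gives a problem on the simplex with $n=2m$, $M=R$ and $d=m$. Each step of Algorithm 1 rescales $u$ and changes one of its coordinates. Expected accuracy $\varepsilon\le R$ takes
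$$O\left(\frac{R^2\ln(2m)}{\varepsilon^2}+\frac{mR}{\varepsilon}\ln\frac{2mR}{\varepsilon}\right)$$
steps.

The subgradient method with a uniformly chosen coordinate has the bound $O(mR_2^2/\varepsilon^2)$, where $R_2^2=\|u^*\|_2^2\sum_iM_i^2$. By the Cauchy–Schwarz inequality, $R_2$ is an admissible value of $R$. That method needs only one partial derivative per step, whereas ours reads a whole stochastic subgradient. The gain is therefore useful when moving the point is the expensive operation, as in Example 1.

**Example 3 (a slowly changing committee of experts).** Let $a^k\in[-1,1]^n$ be the margins of $n$ experts on the $k$-th example of an arbitrary fixed sequence, and let
$$f_k(x)=\ln\big(1+\exp(-\langle a^k,x\rangle)\big).$$
Condition 4 holds with $M=1$ and $L=1/4$. Algorithm 2 maintains an equally weighted committee of $\lceil\sqrt{N/\ln n}\,\rceil$ experts and replaces at most four members per step on average. Its expected average regret is $O(\sqrt{\ln n/N})$ against the best convex combination of all $n$ experts. Sampling a single expert, as in [1, Example 4], gives this guarantee only against the best individual expert.
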